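# Dimension-dependent subgradient complexity of inexact proximal methods for nonconvex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization over $\mathbb R^d$ of $f+h$. Here $f$ is an average of possibly nonconvex functions with Lipschitz or Hölder gradients, and $h$ is a convex $G$-Lipschitz function known through an oracle that returns its value and one subgradient. Inexact proximal methods reach an $\epsilon$-solution after $O(T)$ subproblems, where $T$ has order $\epsilon^{-2}$ in the smooth case. We show that all these subproblems together can be solved with an expected number of
$$O\Big(T\min\Big\{d,\frac{G^2}{\epsilon^2}\Big\}+d\log\Big(1+\frac{G^2}{d\epsilon^2}\Big)\Big)$$
subgradients, also with stochastic gradients and uniformly well-conditioned variable metrics. Thus the logarithm of the accuracy in the cost of a cutting-plane method is paid only once. We then prove a matching lower bound on the number of first-order oracle calls of any randomized algorithm. It holds when $T$ exceeds a constant and both $d$ and $G^2/\epsilon^2$ exceed a constant multiple of $\log^3T$. In the same range, the formula is also the optimal complexity of Lipschitz weakly convex optimization. For smooth $f$ under the proximal Polyak-Łojasiewicz inequality, we obtain linear convergence in the number of subgradients, at a rate depending on $d$. All bounds count oracle calls only.

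**Keywords:** inexact subproblem solution, cutting planes, subgradient complexity, lower bound, weakly convex function, (weakly) smooth function

**Mathematics Subject Classification 2020:** 90C26, 90C60, 65K05

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+h(x),\tag{1.1}$$
where $h:\mathbb R^d\to\mathbb R$ is convex and
$$f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1.2}$$
Each $\nabla f_i$ is Hölder continuous with exponent $\nu\in(0,1]$ and constant $H$. The proximal map of $h$ is not available. A call to the oracle of $h$ at $x$ returns $h(x)$ and one element of $\partial h(x)$, chosen by the oracle. Given a bound $\Delta$ on the initial gap, a Lipschitz constant $G$ of $h$ and a target $\epsilon$ for the norm of the stationarity residual, put
$$T=\frac{\Delta H^{1/\nu}}{\epsilon^{1+1/\nu}},\qquad m=\frac G\epsilon .$$

Wang and Zhang [21] solve (1.1)-(1.2) by approximately minimizing the functions
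$$q_t(x)=\langle v_t,x-x_t\rangle+\tfrac12\|x-x_t\|_{B_t}^2+h(x),\tag{1.3}$$
where $v_t$ is a stochastic gradient and $B_t\succ0$ may carry second-order information. Besides gradients and subproblems, they count the subgradients spent on all the subproblems. For smooth $f$, the optimal orders of the first two counts are now known in high dimension. They are $n+\sqrt n\,T$ component gradients [8, 19, 18] and, for deterministic methods, $T$ proximal evaluations [10]. We study the third count, for which there are two standard bounds.

The first comes from a subgradient method and does not depend on $d$. For $\nu=1$, the bound of [21] is $O(\epsilon^{-4}\log^2(1/\epsilon))$ in our notation, and a constant tolerance gives $O(Tm^2)$. Davis and Drusvyatskiy [5] obtain the latter order for Lipschitz weakly convex functions. Li and Pan [15] recently proved it optimal for that class, even if the oracle returns the whole subdifferential. Their instance is of zero-chain type, with a new coordinate for each call.

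The second comes from solving each subproblem by the center-of-gravity method, which gives $O(dT\log(2+m))$. For a single convex problem at high accuracy, both the factor $d$ and the logarithm are necessary [16]. Cutting planes have also been applied to Goldstein stationarity in [6], again with a logarithmic factor in every outer iteration.

When $d$ is much smaller than $Tm^2$, these results leave two questions. All the subproblems (1.3) contain the same function $h$, so can they share the work of learning it? And if they can, must each of them still cost about $d$ subgradients?

### Contributions

We answer both questions. Let
$$\mathcal U=T\min\{d,m^2\}+d\log(1+m^2/d).\tag{1.4}$$

First, we prove a warm-start theorem for an arbitrary finite convex function $h$ (Theorem 2.1). After a start-up cost, each subproblem costs an amortized number of subgradients proportional to $d$ times the logarithm of its change from the previous subproblem. The accuracy and the Lipschitz constant enter only the start-up cost and the unit in which this change is measured.

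Second, for $T,m\ge1$ and uniformly well-conditioned $B_t$, we obtain a method that uses $O(n+\sqrt n\,T)$ component gradients and $O(\mathcal U)$ subgradients in expectation (Theorem 3.1). For $\nu=1$ under the proximal Polyak-Łojasiewicz (PPL) inequality with constant $\mu\le H$, an expected objective gap $\delta$ costs $O(d(H/\mu)\log(\Delta/\delta))$ subgradients plus a term independent of $\delta$ (Theorem 3.2). Solving each subproblem afresh gives order $\log^2(1/\delta)$. The dimension-free bound of [21] has order $\delta^{-1}\log(1/\delta)$.

Third, we prove that every randomized algorithm needs $\Omega(\mathcal U)$ oracle calls if $T\ge C_\nu$ and $\min\{d,m^2\}\ge C_\nu\log^3T$ (Theorem 4.1). The upper and lower bounds both hold for Lipschitz weakly convex functions as well. In this range, the dimension-free rate $Tm^2$ is therefore optimal exactly when $d$ is at least of order $m^2$. We do not determine the complexity in smaller dimensions, where other phenomena occur already for smooth functions [11].

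Our solver combines the center-of-gravity method [16] with the phases of level methods [14, 2]. Keeping old cuts is standard in bundle methods, and a volume potential is carried along a central path in [7] for decomposable convex problems. The new step in the upper bound is to carry such a potential through the proximal subproblems of a nonconvex problem. The lower bound takes its gates and radial cutoff from Carmon et al. [4], and its guessing of signs from [16, 3]. We arrange these as a binary counter, so that the same $d$ coordinates serve about $T$ times.

### Notations and Organizations

The norm $\|\cdot\|$ is Euclidean and $\|x\|_B^2=x^{\mathsf T}Bx$. The $M$-norm of [21] reduces to the Euclidean one by a change of variables. We write $F^*=\inf F$ and $\partial F=\nabla f+\partial h$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_\nu,C_\nu$ may depend on $\nu$.

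Section 2 presents the subproblem solver. Section 3 applies it to (1.1)-(1.2), with and without the PPL inequality. Section 4 proves the lower bound, and Section 5 is a summary.

## 2 Framework of the subproblem solver

In this section $h$ is any finite convex function. A call at $y$ that returns $p\in\partial h(y)$ gives the *cut* $h(y)+\langle p,\cdot-y\rangle$. The *model* $\hat h\le h$ is the maximum of all cuts obtained so far. For a strongly convex quadratic $\phi$, put
$$q=\phi+h,\qquad \hat q=\phi+\hat h,\qquad Q(\Gamma)=\{z:\hat q(z)\le\min\hat q+\Gamma\}.$$
Contracting towards the minimizer of $\hat q$ shows that
$$\operatorname{vol}Q(\lambda\Gamma)\le\lambda^d\operatorname{vol}Q(\Gamma)\qquad(\lambda\ge1).\tag{2.1}$$

We use two classical facts.

* **Grünbaum's inequality [9].** If a convex subset of a convex body $S$ misses the centroid of $S$, then its volume is at most $(1-1/e)\operatorname{vol}S$.
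* **The Khatri–Šidák inequality [13, 20].** If $\mathbb P$ is a centered Gaussian measure, $A$ is an origin-symmetric convex set and $A'$ is an origin-symmetric slab, then $\mathbb P(A\cap A')\ge\mathbb P(A)\mathbb P(A')$.

The solver keeps the model and an already queried point $x$ from one subproblem to the next.

---

**Algorithm 2.1** Solve$(\phi,\varepsilon)$

1. Set $\ell=\min\hat q$. Set $\Gamma=(4/3)^i\varepsilon$, where $i\ge0$ is the least integer for which $\Gamma\ge q(x)-\ell$.
2. While $\Gamma>\varepsilon$, perform the following *phase*.
   * (a) While $\min\hat q\le\ell+\Gamma/4$ and $q(x)>\ell+\Gamma/2$: call the oracle at the centroid $y$ of $S=\{\hat q\le\ell+\Gamma/2\}$, add the cut, and replace $x$ by $y$ if $q(y)<q(x)$.
   * (b) If $\min\hat q>\ell+\Gamma/4$, increase $\ell$ by $\Gamma/4$.
   * (c) Replace $\Gamma$ by $3\Gamma/4$.
3. Return $x$.

---

The inequalities $\ell\le\min\hat q\le q(x)\le\ell+\Gamma$ hold after Step 1 and after every phase. Hence the output satisfies
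$$q(x)\le\min\hat q+\varepsilon\le\min q+\varepsilon.\tag{2.2}$$

**LEMMA 2.1.** *Every phase is finite. A phase with $N$ calls changes $\log\operatorname{vol}Q(\Gamma)$ by at most $d\log6-0.45(N-1)$.*

*Proof.* If $N=0$, the set $Q(\Gamma)$ only shrinks. Otherwise, let $\ell,\Gamma$ be the values at the start of the phase. Initially $S\subseteq Q(\Gamma)$. After each call except the last, $\hat q(y)=q(y)>\ell+\Gamma/2$. So the new set $S$ misses the old centroid, and its volume has been multiplied by at most $1-1/e<e^{-0.45}$.

Just before any call there is a point $z_0$ with $\hat q(z_0)\le\ell+\Gamma/4$. By convexity,
$$\tfrac56z_0+\tfrac16\{\hat q\le\ell+7\Gamma/4\}\subseteq S.$$
The set in braces contains $\{q\le\min q+3\Gamma/4\}$. Thus $\operatorname{vol}S$ is bounded away from zero and the phase is finite. Since the model only increases, the set in braces also contains $Q(3\Gamma/4)$ for the model at the end of the phase. Applying the inclusion just before the last call proves the claim. □

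The next lemma compares two subproblems. Its constants do not depend on the model.

**LEMMA 2.2.** *Let the quadratics $\phi,\phi'$ have Hessians $B,B'\succ0$ with $\omega^{-1}B\preceq B'\preceq\omega B$. Let $\hat h\le h$ be any model, and put*
$$E=\phi+\hat h-\min(\phi+\hat h),\qquad E'=\phi'+\hat h-\min(\phi'+\hat h).$$
*Suppose that $\phi(x)+h(x)\le\min(\phi+\hat h)+\varepsilon$, and let*
$$\alpha=2\|\nabla\phi'(x)-\nabla\phi(x)\|_{B'^{-1}}^2+16\omega\varepsilon .$$
*Then $E\le2\omega(E'+\alpha)$ and $E'\le2\omega(E+\alpha)$ everywhere, and*
$$\phi'(x)+h(x)-\min(\phi'+\hat h)\le2\omega(\varepsilon+\alpha).$$

*Proof.* Let $\hat x$ minimize $E$, and let $a=\nabla\phi'(\hat x)-\nabla\phi(\hat x)$. By strong convexity, $D(z)=E(z)-\frac12\|z-\hat x\|_B^2$ is nonnegative. In particular, $\|x-\hat x\|_B^2\le2\varepsilon$. Since $\|(B'-B)\zeta\|_{B'^{-1}}\le2\sqrt\omega\|\zeta\|_B$ for all $\zeta$, we get $\|a\|_{B'^{-1}}^2\le\alpha$. Now
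$$E'(z)-E'(\hat x)=D(z)+\langle a,z-\hat x\rangle+\tfrac12\|z-\hat x\|_{B'}^2,$$
and $|\langle a,z-\hat x\rangle|\le\alpha+\frac14\|z-\hat x\|_{B'}^2$. Therefore
$$\frac{E(z)}{2\omega}-\alpha\le E'(z)-E'(\hat x)\le2\omega E(z)+\alpha .$$
Taking for $z$ the minimizer of $E'$ gives $0\le E'(\hat x)\le\alpha$, and the first two claims follow. For the last one, add $h(x)-\hat h(x)\ge0$ to $E'(x)\le2\omega(E(x)+\alpha)$ and use $E(x)+h(x)-\hat h(x)\le\varepsilon$. □

Consider a finite sequence $x_{t+1}=\text{Solve}(\phi_t,\varepsilon_t)$, $t=0,1,\dots$, in which each subproblem may depend on the earlier outputs. Let $B_t=\nabla^2\phi_t$ and $q_t=\phi_t+h$. For $t\ge1$, let $\omega_t^{-1}B_{t-1}\preceq B_t\preceq\omega_tB_{t-1}$, and define
$$\Theta_t=\omega_t+\frac{\|\nabla\phi_t(x_t)-\nabla\phi_{t-1}(x_t)\|_{B_t^{-1}}^2}{\varepsilon_t}+\frac{\varepsilon_t}{\varepsilon_{t-1}}+\frac{\varepsilon_{t-1}}{\varepsilon_t}\ \ge3 .$$

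**THEOREM 2.1.** *Suppose that the solver starts with $N_0\ge1$ cuts and with $q_0(x)-\min\hat q_0\le\gamma$. Let $r>0$ be such that $q_0\le\min q_0+\varepsilon_0$ on the $B_0$-ball of radius $r$ about the minimizer of $q_0$. Then the total number $N$ of cuts satisfies*
$$N\le2N_0+Cd\Big[\log\Big(2+\frac\gamma{\varepsilon_0}\Big)+\log\Big(2+\frac{\varepsilon_0}{dr^2}\Big)+\sum_{t\ge1}\log\Theta_t\Big].$$

*Proof.* Choose coordinates in which $B_0=I$. Let $Q_t$ denote the sets $Q$ of subproblem $t$, and let $\Gamma_t$ be the value chosen in its Step 1. Put $\Sigma=\log(2+\gamma/\varepsilon_0)+\sum_{t\ge1}\log\Theta_t$.

By (2.2), Lemma 2.2 applies to $\phi_{t-1}$, $\phi_t$ and $x_t$, for the model at the end of subproblem $t-1$ and for every later model. Call its constant $\alpha_t$. Then
$$\varepsilon_t\le\Gamma_t\le\varepsilon_t+3\omega_t(\varepsilon_{t-1}+\alpha_t).$$
So the ratio of any two of $\varepsilon_{t-1},\varepsilon_t,\alpha_t,\Gamma_t$ is at most $\Theta_t^C$, and there are at most $C\Sigma$ phases in all. For each of these models, Lemma 2.2 and (2.1) also give
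$$\operatorname{vol}Q_t(\Gamma_t)\le\Theta_t^{Cd}\operatorname{vol}Q_{t-1}(\varepsilon_{t-1}),\qquad
\operatorname{vol}Q_{t-1}(\varepsilon_{t-1})\le\Theta_t^{Cd}\operatorname{vol}Q_t(\varepsilon_t).$$

Go forward through the run, using Lemma 2.1 in each phase and the first inequality between subproblems. Then return to subproblem $0$ by the second inequality, keeping the final model. This yields
$$\log\operatorname{vol}Q_0^{\rm final}(\varepsilon_0)\le\log\operatorname{vol}Q_0^{\rm initial}(\Gamma_0)+Cd\Sigma-0.45(N-N_0).\tag{2.3}$$
The initial set lies in a ball of radius $\sqrt{2\Gamma_0}$, so its volume is at most $(C\Gamma_0/d)^{d/2}$.

It remains to bound the final volume from below. Let $x^*$ minimize $q_0$. For a cut $l$, the affine function
$$z\mapsto l(x^*+z)+\phi_0(x^*)+\langle\nabla\phi_0(x^*),z\rangle$$
is at most $\min q_0+\varepsilon_0$ for $\|z\|\le r$. Hence it obeys this bound on a symmetric slab of half-width $r$. Let $A$ be the intersection of these $N$ slabs with the ball $\|z\|^2\le2\varepsilon_0$. On $x^*+A$ the final model satisfies
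$$\hat q_0\le\min q_0+2\varepsilon_0\le\min\hat q_0+3\varepsilon_0 .$$

Take the centered Gaussian measure with covariance $s^2I$, where $s^2=\min\{r^2/9,\varepsilon_0/d\}$. The ball has measure at least $1/2$, and each slab has measure at least $0.99$. The density is at most $(2\pi s^2)^{-d/2}$. The Khatri–Šidák inequality and (2.1) therefore give
$$\operatorname{vol}Q_0^{\rm final}(\varepsilon_0)\ge3^{-d}\operatorname{vol}A\ge\tfrac12\,3^{-d}(2\pi s^2)^{d/2}e^{-0.02N}.$$
Insert this in (2.3) and note that $\Gamma_0/(ds^2)=(\Gamma_0/\varepsilon_0)\max\{1,9\varepsilon_0/(dr^2)\}$. □

The start-up terms are controlled by the usual conditional gradient argument; see [1].

**LEMMA 2.3.** *Let $\phi=\frac12\|\cdot-w\|_B^2$. Suppose that $\|p\|_{B^{-1}}\le G_0$ whenever $p\in\partial h(x)$ and $\|x-w\|_B\le2G_0$.*

*(a) Starting with no cuts, call the oracle at $w$ and then at $2N$ successive minimizers of $\hat q$. The best queried point $x$ satisfies $q(x)-\min\hat q\le10G_0^2/N$.*

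*(b) If $\varepsilon\le3G_0^2$, then $q\le\min q+\varepsilon$ on the $B$-ball of radius $\varepsilon/(3G_0)$ about the minimizer of $q$.*

*Proof.* We may take $B=I$.

(a) Let $y_i$ minimize the function $\hat q_i$ built from $i$ cuts. The vector $w-y_i$ is a convex combination of their slopes. By induction, all slopes and all $w-y_i$ have norm at most $G_0$. Put $g_i=q(y_i)-\hat q_i(y_i)$ and $\gamma_i=\min q-\hat q_i(y_i)\in[0,g_i]$. Then
$$\hat q_{i+1}(y_i+z)\ge\hat q_i(y_i)+\tfrac12\|z\|^2+\max\{0,\ g_i-2G_0\|z\|\},$$
so
$$\gamma_{i+1}\le\gamma_i-\tau g_i+2\tau^2G_0^2\qquad(0\le\tau\le1).$$
With $\tau=2/(i+1)$, induction gives $\gamma_{i+1}\le8G_0^2/(i+2)$. Now take $\tau=1/N$ and sum over $N<i\le2N$. Some such $i$ has $g_i\le10G_0^2/N$.

(b) Monotonicity of $\partial h$ shows that the minimizer $x^*$ satisfies $\|x^*-w\|\le G_0$. Hence $q(x^*+z)-q(x^*)\le3G_0\|z\|$ for $\|z\|\le G_0$. □

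## 3 Solving (1.1)-(1.2) with smooth or weakly smooth $f$

We assume A1 together with either A2 or A3.

**A1** For all $i,x,y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le H\|x-y\|^\nu$. Moreover, $F(x_0)-F^*\le\Delta$.

**A2** The function $h$ is convex and $G$-Lipschitz.

**A3** The function $F$ is $G$-Lipschitz and $H$-weakly convex, meaning that $F+\frac H2\|\cdot\|^2$ is convex. In this case we take $n=\nu=1$, $f=-\frac H2\|\cdot-x_0\|^2$ and $h=F-f$.

**DEFINITION 3.1.** *A point $x$ is an $\epsilon$-solution if some $\bar x$ satisfies*
$$\|\bar x-x\|\le(\epsilon/H)^{1/\nu}\qquad\text{and}\qquad\operatorname{dist}(0,\partial F(\bar x))\le\epsilon .$$

For $\nu=1$ this agrees with the usual criteria up to constants. Indeed, let $\mathcal G(x)=H\big(x-\operatorname{prox}_{h/H}(x-\nabla f(x)/H)\big)$. If $\|\mathcal G(x)\|\le\epsilon/2$, the point $\bar x=x-\mathcal G(x)/H$ shows that $x$ is an $\epsilon$-solution. Conversely, an $\epsilon$-solution has $\|\mathcal G(x)\|\le4\epsilon$, because $\mathcal G$ is $3H$-Lipschitz and $\|\mathcal G\|\le\operatorname{dist}(0,\partial F)$. Under A3, $2\mathcal G$ is the gradient of the Moreau envelope of $F$ with parameter $1/(2H)$. Note that [21] measures the squared norm.

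The outer method uses the recursive gradient estimator of [17, 8, 19].

---

**Algorithm 3.1** Input: $x_0$, $\Delta$, $\eta>0$ and $\kappa\ge6$.

1. Set $L=H^{1/\nu}\eta^{1-1/\nu}$, $K=\lceil L\Delta/\eta^2\rceil$, $\varepsilon=\eta^2/L$ and $b=\lceil\sqrt n\rceil$.
2. For $t=0,\dots,K-1$:
   * (a) If $b$ divides $t$, set $v_t=\nabla f(x_t)$. Otherwise draw $b$ independent uniform indices $i$ and set $v_t=v_{t-1}+\frac1b\sum_i\big(\nabla f_i(x_t)-\nabla f_i(x_{t-1})\big)$.
   * (b) Choose a symmetric $B_t$ with $6LI\preceq B_t\preceq\kappa LI$.
   * (c) Find $x_{t+1}$ with $q_t(x_{t+1})\le\min q_t+\varepsilon$, where $q_t=\phi_t+h$ is given by (1.3).
3. Return $x_{R+1}$, where $R$ is uniform on $\{0,\dots,K-1\}$.

---

### 3.1 Theoretical properties

Let $s_t=x_{t+1}-x_t$ and $e_t=v_t-\nabla f(x_t)$. Let $\bar x_t$ minimize $q_t$, and put
$$\zeta_t=\nabla f(\bar x_t)-\nabla\phi_t(\bar x_t)\in\partial F(\bar x_t).$$

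**LEMMA 3.1.** *Suppose that A1 holds, where the bound on the initial gap may hold only in expectation. Then $\|\bar x_t-x_{t+1}\|\le\eta/L$ for all $t$, and*
$$L^2\sum_{t<K}\mathbb E\|s_t\|^2\le3K\eta^2,\qquad\sum_{t<K}\mathbb E\|e_t\|^2\le4K\eta^2,\qquad\mathbb E\|\zeta_R\|^2\le16\kappa^2\eta^2 .$$

*Proof.* The first claim follows from the strong convexity of $q_t$. The choice of $L$ gives $Hs^\nu\le\max\{Ls,\eta\}$ for $s\ge0$. Hence, if $b$ does not divide $t$,
$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+\big(L^2\mathbb E\|s_{t-1}\|^2+\eta^2\big)/b .$$
Since $e_t=0$ at the other times,
$$\sum_{t<K}\mathbb E\|e_t\|^2\le L^2\sum_{t<K}\mathbb E\|s_t\|^2+K\eta^2.\tag{3.1}$$

From $q_t(x_{t+1})\le h(x_t)+\varepsilon$ we obtain
$$\begin{aligned}F(x_{t+1})-F(x_t)&\le(\|e_t\|+\eta)\|s_t\|+\tfrac L2\|s_t\|^2-3L\|s_t\|^2+\varepsilon\\&\le-\tfrac{3L}2\|s_t\|^2+\frac{\|e_t\|^2+3\eta^2}{2L}.\end{aligned}$$
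Summing and using (3.1) proves the bounds on $s_t$ and $e_t$. Finally,
$$\|\zeta_t\|\le\|e_t\|+\eta+(1+\kappa)(L\|s_t\|+\eta).$$
Thus the root mean square of $\|\zeta_R\|$ is at most $\big(3+(1+\kappa)(1+\sqrt3)\big)\eta\le4\kappa\eta$. □

**THEOREM 3.1.** *Suppose that A1 and one of A2, A3 hold, and that $T,m\ge1$. Let $\eta=\epsilon/(16\kappa)$. Then Algorithm 3.1 returns an $\epsilon$-solution with probability at least $15/16$ and uses $O(n+\sqrt n\,T)$ component gradients. Its subproblems can be solved with an expected total of $O(\mathcal U)$ subgradients. If $n=1$ and the $B_t$ are chosen deterministically, this count is deterministic. The constants depend only on $\nu$ and $\kappa$.*

*Proof.* We have $\eta/L=(\eta/H)^{1/\nu}$ and $K=O(T)$. Lemma 3.1 and Markov's inequality give the success probability. The number of component gradients is at most $n\lceil K/b\rceil+2bK$.

Lemma 2.3 applies to every subproblem with $G_0=2G/\sqrt{6L}$. This is clear under A2. Under A3, move the linear term of (1.3) from $\phi_t$ to $h$, which changes neither $q_t$ nor $\hat q_t$. Then $w=x_t$, and the convex term is $F+\frac H2\|\cdot-x_t\|^2$ up to a constant. Its subgradients have norm at most $2G$ for $\|x-x_t\|\le G/H$, and this ball contains the required one. In both cases $\varepsilon\le3G_0^2$ and $G_0^2/\varepsilon=O(m^2)$.

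If $m^2\le d$, solve each subproblem afresh by Lemma 2.3(a). This costs $O(Tm^2)$ calls.

If $m^2>d$, apply Lemma 2.3(a) with $N=d$ to the first subproblem, and then use Algorithm 2.1 throughout. By Lemma 2.3, the start-up terms in Theorem 2.1 are $O(d\log(2+m^2/d))$. Moreover, we can take $\omega_t=\kappa$, and
$$\nabla\phi_t(x_t)-\nabla\phi_{t-1}(x_t)=v_t-v_{t-1}-B_{t-1}s_{t-1}.\tag{3.2}$$
This vector has norm at most $\|e_t\|+\|e_{t-1}\|+\eta+(1+\kappa)L\|s_{t-1}\|$. Lemma 3.1 gives $\sum_t\mathbb E\Theta_t\le C\kappa^2K$. By Jensen's inequality,
$$\mathbb E\sum_t\log\Theta_t\le CK\log\kappa,\tag{3.3}$$
and Theorem 2.1 completes the proof. □

**Remark 3.1.** The vector (3.2) is the residual of the secant equation. So the bound charges a subproblem for the failure of the previous quadratic model to predict the new gradient. No relation between successive matrices is needed beyond Step 2(b).

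### 3.2 Complexity under PPL inequality

Let $\nu=1$. The PPL inequality [12, 21] states that, for all $x$,
$$-H\min_y\Big\{\langle\nabla f(x),y-x\rangle+\tfrac H2\|y-x\|^2+h(y)-h(x)\Big\}\ge\mu(F(x)-F^*).$$
Replacing $h$ by a cut at $x$ shows that it implies
$$\operatorname{dist}(0,\partial F(x))^2\ge2\mu(F(x)-F^*).\tag{3.4}$$

For $j=0,1,\dots$, run Algorithm 3.1 from the previous output with
$$\Delta_j=2^{-j}\Delta,\qquad\eta_j^2=\frac{\mu\Delta_j}{18\kappa^2}.$$
Initialize the solver once by Lemma 2.3(a) with $N=d$. Use Algorithm 2.1 for all subproblems, and keep its state between runs.

**THEOREM 3.2.** *Suppose that A1 holds with $\nu=1$, that A2 holds, and that the PPL inequality holds with $0<\mu\le H$. Let $0<\delta\le\Delta/2$. After $\lceil\log_2(\Delta/\delta)\rceil$ runs, the output $x$ satisfies $\mathbb E[F(x)-F^*]\le\delta$. The number of component gradients and the expected number of subgradients are*
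$$O\Big(\Big(n+\sqrt n\,\frac H\mu\Big)\log\frac\Delta\delta\Big)\qquad\text{and}\qquad O\Big(d\,\frac H\mu\log\frac\Delta\delta+d\log\Big(2+\frac{G^2}{d\mu\Delta}\Big)\Big),$$
*with constants depending only on $\kappa$.*

*Proof.* Every run has $L=H$ and $K=\lceil18\kappa^2H/\mu\rceil$. Suppose that run $j$ starts with expected gap at most $\Delta_j$. The function $F-q_t=f-\phi_t$ is concave and has gradient $\zeta_t$ at $\bar x_t$. Hence
$$F(x_{t+1})\le F(\bar x_t)+\eta_j^2/H+\|\zeta_t\|\eta_j/H .$$
By (3.4) and Lemma 3.1, the expected gap of the output is at most $(8\kappa^2+1+4\kappa)\eta_j^2/\mu\le\Delta_{j+1}$. This proves the accuracy claim and the gradient count.

Within each run, (3.3) holds. Between runs the tolerance is halved, and the change of gradient in the definition of $\Theta$ is
$$\nabla f(x_{R+1})+B(x_K-x_{R+1})-v_{K-1}-B_{K-1}s_{K-1},$$
where $B$ is the first matrix of the new run. Its norm is at most $\|e_{K-1}\|+C\kappa H\sum_t\|s_t\|$. By Lemma 3.1, this transition has $\mathbb E\log\Theta\le C\log(\kappa K)$. The start-up terms are bounded as in Theorem 3.1, with $G$ replaced by $\max\{G,\eta_0\}$. Now apply Theorem 2.1. □

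## 4 Lower bounds for (1.1)

In this section $n=1$ and $x_0=0$. An algorithm may call the oracle of $h$, and an oracle returning $(f(x),\nabla f(x))$, at arbitrary points. These points may depend on all earlier answers and on random choices. The output need not be a queried point. The rule that selects subgradients is part of the instance. We treat the two terms of (1.4) separately, first in normalized units.

### 4.1 The cost of many subproblems

Fix integers $J\ge1$ and $k\ge J^3$, and let $p=\lfloor k/J\rfloor$. The variables are $u\in\mathbb R^k$, at level $0$, and $y_j,y_j'\in\mathbb R^p$, at levels $j=1,\dots,J$. The dimension is at most $3k$. Put
$$\Lambda_j=\min\{j^2,J\},\qquad R_j=2^{j+1}/\Lambda_j\quad(j\ge1),\qquad\Lambda_0=R_0=1 .$$
Then $R_j\ge1$, consecutive $R_j$ differ by a factor of at most $4$, and
$$\sum_{j=1}^J\Lambda_j^{-1}\le3,\qquad\sum_{l\ge j}R_l^{-1}\le C/R_j.\tag{4.1}$$

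We fix three smooth maps.

* The map $\Pi$ is given by $\Pi(y)=\vartheta(\|y\|^2)y$, where $0\le\vartheta\le1$, $\vartheta=1$ on $[0,1]$ and $\vartheta=0$ on $[4,\infty)$. Thus $\|\Pi\|\le2$. Its first two derivatives are bounded by a constant $C_\Pi$ independent of the dimension.
* The function $\chi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$ and equals $1$ on $[3/4,\infty)$. Put $A_1=1+16C_\Pi\|\chi'\|_\infty$.
* The function $\psi$ is nondecreasing, vanishes on $(-\infty,1/4]$ and satisfies $\psi'\ge1+2A_1\|\chi'\|_\infty$ on $[1/2,3/4]$.

Take a complete binary tree with leaves at level $0$ and root $o$ at level $J$. The children of a node $a$ are $a0$ and $a1$. We attach independent random unit vectors, called *keys*, to the nodes. A leaf $a$ has one key $\xi_a$, uniform on $\{\pm k^{-1/2}\}^k$, and we set $z_a'=\langle\xi_a,\Pi(u)\rangle$. A node $a$ at level $j\ge1$ has two keys $\theta_a,\theta_a'$, uniform on $\{\pm p^{-1/2}\}^p$, and we set
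$$z_a=\langle\theta_a,\Pi(y_j/R_j)\rangle,\qquad z_a'=\langle\theta_a',\Pi(y_j'/R_j)\rangle .$$
All these *scores* lie in $[-2,2]$. For every node, let $\delta_a=\chi(z_a')$.

Let $D_0=0$ and $D_j=2D_{j-1}+(8+\psi(2))R_j$. At a leaf, put $V_a=0$ and $\bar u_a=\xi_a$. At a node of level $j\ge1$, put
$$\begin{aligned}V_a={}&(1-\chi(z_a))\big[V_{a0}+R_j\delta_{a0}(2+z_a)\big]\\&+\chi(z_a)\big[D_{j-1}+4R_j+V_{a1}+R_j\delta_{a1}(2+z_a')\big]+R_j\psi(z_a),\\ \bar u_a={}&(1-\chi(z_a))\bar u_{a0}+\chi(z_a)\bar u_{a1}.\end{aligned}\tag{4.2}$$
With $V=V_o$, $\bar u=\bar u_o$ and $\Omega=A_2\sum_{j=1}^J(R_j^2+\|y_j\|^2)^{1/2}$, define
$$f=-V-\Omega,\qquad h=A_1\sqrt k\,\|u-\bar u\|_\infty+\Omega+A_3J\sum_{j=1}^J\big[(\|y_j\|-R_j)_++(\|y_j'\|-R_j)_+\big].$$

Informally, the variables $y_j$ select a leaf, and the maximum norm pulls $u$ towards the key of that leaf. The equality $\delta_a=1$ signals that the subtree of $a$ is finished. Finishing the left subtree of a node exposes the key that selects its right subtree. Finishing the right subtree exposes the key that signals to its parent.

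**LEMMA 4.1.** *For suitable absolute constants $A_2,A_3$ and every choice of keys, the following hold.*

*(a) The function $h$ is convex. Both $h$ and $F$ are $C\sqrt k$-Lipschitz, and $F(0)-F^*\le C2^J$. For every $\nu\in(0,1]$, $\nabla f$ is $\nu$-Hölder with constant $C_\nu$.*

*(b) If $z_o'(x)<3/4$, then $\operatorname{dist}(0,\partial F(x))\ge1/8$.*

*Proof.* (a) By (4.1), $D_j\le C2^j$. By induction, $0\le V_a\le D_j$ at level $j$, and the first bracket in (4.2) never exceeds the second. Hence $F\ge-D_J$, while $F(0)\le A_1$.

Let $W_a$ be the product of the factors $1-\chi(z_b)$ or $\chi(z_b)$ along the path from the root to $a$, according as the path turns left or right at $b$. The weights $W_a$ of one level are nonnegative and sum to one. Write $\nabla_l$ for differentiation in the variables of level $l$. Each weight has at most one factor depending on these variables. Summing over the nodes of any one level therefore gives
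$$\sum_a\|\nabla_lW_a\|\le\frac C{R_l},\qquad\sum_a\|\nabla_l\nabla_{l'}W_a\|\le\frac C{R_lR_{l'}}.\tag{4.3}$$

Let $P_a$ be the expression for $V_a$ in (4.2) with $V_{a0},V_{a1}$ replaced by zero. Then $V=\sum_{j=1}^JV^{(j)}$, where $V^{(j)}$ is the sum of $W_aP_a$ over level $j$. In this sum, $W_a$ depends only on levels above $j$, and $P_a$ only on levels $j$ and $j-1$. The derivative of $P_a$ of order $s=0,1,2$ is bounded by $C2^j/R_j^s$. Thus (4.1) and (4.3) give
$$\|\nabla V^{(j)}\|\le C\Lambda_j,\qquad\|\nabla^2V^{(j)}\|\le\frac{C\Lambda_j}{R_j},\qquad\|\nabla_lV\|\le\sum_{j\le l+1}\frac{C2^j}{R_l}\le C\Lambda_l.\tag{4.4}$$
The $j$th term of $\Omega$ also satisfies the first two bounds. So $\nabla f$ has Hölder constant at most $C\sum_j\Lambda_jR_j^{-\nu}\le C_\nu$, and $\|\nabla f\|\le CJ^{3/2}\le C\sqrt k$.

Next, $\bar u$ is the sum of $W_a\xi_a$ over the leaves. By (4.3), each function $\sqrt k\,\bar u_i$ has gradient bounded by $C$. This gives the Lipschitz bounds on $h$ and $F$. Let $I=\{l:\|y_l\|\le2R_l\}$. The second derivative of $\sqrt k\,\bar u_i$ in a direction with $y_l$-components $e_l$ has modulus at most
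$$C\Big(\sum_{l\in I}\|e_l\|/R_l\Big)^2\le C\sum_{l\in I}\|e_l\|^2/R_l .$$
The second derivative of $\Omega$ in that direction is at least $A_2\sum_{l\in I}\|e_l\|^2/(12R_l)$. For large $A_2$, all functions $\pm A_1\sqrt k(u_i-\bar u_i)+\Omega$ are therefore convex, and so is $h$.

(b) It suffices to find a unit direction in which the directional derivative of $F$ is at most $-1/8$.

Suppose that some $y_j$ or $y_j'$ has norm above $R_j$. For large $A_3$, moving it radially inward gives slope at most $-1$, by (4.3) and (4.4). Suppose next that $u\ne\bar u$. The vector $\bar u$ does not depend on $u$, and $\|\nabla_uV\|\le4R_1C_\Pi\|\chi'\|_\infty=A_1-1$. Since $\sqrt k\|\cdot\|_\infty\ge\|\cdot\|$, moving $u$ towards $\bar u$ gives slope at most $-1$.

We may thus assume that $u=\bar u$ and that all other blocks lie in their balls. If $z_a\le3/4$ at a node of level $j$, then moving $y_j$ towards $R_j\theta_a$ keeps it in its ball and increases $z_a$ at rate at least $1/(8R_j)$. The same holds for $y_j'$ and $z_a'$.

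Descend from the root, turning left if $z_a<1/2$ and right if $z_a>3/4$. Let $a$ be a node of level $j\ge1$ that is reached. Near $x$, the functions $V$ and $\bar u$ depend on $y_j,y_j'$ only through $z_a,z_a'$, and $\bar u$ does not depend on $z_a'$.

Suppose that the descent stops at such a node, so that $z_a\in[1/2,3/4]$. The order of the two brackets in (4.2) gives $\partial V/\partial z_a\ge R_j\psi'(z_a)$. Also $\sqrt k\|\partial\bar u/\partial z_a\|_\infty\le2\|\chi'\|_\infty$. By the choice of $\psi$, moving $y_j$ towards $R_j\theta_a$ gives slope at most $-1/8$.

Otherwise the descent reaches a leaf $b$. Then $u=\bar u=\xi_b$, so $z_b'=1$. Let $a$ be the lowest ancestor of $b$ with $z_a'<3/4$, which exists by hypothesis, and let $j$ be its level. Its child on the path has $\delta=1$. If this child is $a0$, then $z_a<1/2$, $\partial V/\partial z_a\ge R_j$, and $\bar u$ is locally independent of $y_j$. If it is $a1$, then $\partial V/\partial z_a'\ge R_j$, because the term containing $\delta_a$ at the parent of $a$, if any, is nondecreasing in $z_a'$. Moving $y_j$ in the first case, or $y_j'$ in the second, gives slope at most $-1/8$. □

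The oracle of $h$ differentiates the maximum norm through the least index $i$ maximizing $|u_i-\bar u_i|$. It uses the plus sign if this maximum is zero. It uses the least-norm subgradient for the terms $(\cdot)_+$.

**LEMMA 4.2.** *Let $k\ge CJ^3$ with $C$ large. Suppose that an algorithm makes at most $2^Jk/5120$ calls for $h$ and at most $e^{p/2000}$ calls for $f$. Then its output has $z_o'>1/4$ with probability at most $1/5$.*

*Proof.* Order the keys recursively. For an internal node $a$, list the keys of the subtree $a0$, then $\theta_a$, then the keys of the subtree $a1$, and finally $\theta_a'$. We simulate the oracles while revealing keys gradually. At each time there is a current leaf $b$, initially the first one. All keys before $\xi_b$ are revealed, as are fewer than $k/256$ signs of $\xi_b$. Call a point *lucky* if $\xi_b$ or a later key has score above $1/4$ there.

Consider a point that is not lucky, and an ancestor $a$ of $b$.

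* If $b$ lies in the subtree $a0$, then $\chi(z_a)$, $\psi(z_a)$ and $\delta_{a0}$ vanish together with their gradients. So $V_a=V_{a0}$ and $\bar u_a=\bar u_{a0}$ to first order.
* If $b$ lies in the subtree $a1$, then $\theta_a$ and the subtree $a0$ are revealed. The term containing $\theta_a'$ vanishes near the point, because $\delta_{a1}$ does.

By induction along the path, $f$ and $\nabla f$ are determined by the revealed keys. So are the weights of all leaves and their gradients, and these vanish for leaves after $b$. In particular,
$$u-\bar u=r-W_b\xi_b,$$
where $r$ and $W_b\ge0$ are known.

To answer a call for $h$, scan the indices in order of decreasing $|r_i|$, breaking ties by increasing $i$. Reveal $\xi_{b,i}$ at each index, and stop as soon as $r_i\xi_{b,i}\le0$. At that index $|u_i-\bar u_i|=|r_i|+W_bk^{-1/2}$. An unscanned index cannot give a larger value, and it can give the same value only if it is larger than $i$. Hence the least maximizing index has been scanned, and the answer is determined. Each newly revealed sign stops the scan with conditional probability at least $1/2$. So a call reveals at most two new signs in expectation.

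The simulation always answers in this way, as though the point were not lucky. If at least $k/256$ signs of $\xi_b$ are known after a call, it passes to the next leaf and reveals all keys before the key of that leaf. It halts if no leaf remains. Throughout the simulation, the unrevealed signs are conditionally independent and uniform. Halting requires the scans to reveal at least $2^Jk/256$ signs. By Markov's inequality, it has probability at most $1/10$.

The revealed signs of $\xi_b$ contribute at most $2\sqrt{1/256}=1/8$ to its score. By Hoeffding's inequality, each of $\xi_b$ and the later keys has score above $1/4$ at the next point with conditional probability at most $e^{-p/512}$. There are fewer than $3\cdot2^J$ keys. For large $C$, both $3\cdot2^J$ and $2^Jk$ are at most $e^{p/2000}$. So the probability that some query or the output is lucky is at most $3e^{p/1000-p/512}\le1/10$.

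Outside these two events, the true and simulated runs agree and the output is not lucky. Since $\theta_o'$ is the last key, the output then has $z_o'\le1/4$. □

### 4.2 The cost of accuracy

The second term of (1.4) comes from the nested intervals of [16, 3]. We make that construction homogeneous in order to keep the initial gap bounded. We also add a hidden scalar, because Definition 3.1 asks only for a point near a stationary one.

**LEMMA 4.3.** *For integers $k,S\ge1$, there are a random $\theta\in[-1,1]$ and a random convex function $h(t,w,y)$ on $\mathbb R\times\mathbb R^k\times\mathbb R$, with an oracle, that have the following properties.*

*(a) The function $h$ is $C16^S\sqrt k$-Lipschitz and $h(0)-\inf h\le2$. If $y\ne\theta$, then $\operatorname{dist}(0,\partial h(t,w,y))\ge1/2$.*

*(b) An algorithm making at most $kS/20$ calls outputs a point with $|y-\theta|\le1/10$ with probability at most $1/5$.*

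*Proof.* Let $\theta$ be uniform on $[-1,1]$. Independently, let $b_{i,l}$, for $i\le k$ and $l\le S$, be independent uniform signs. Put $a_{i,l}=\sum_{s=1}^lb_{i,s}4^{-s}$ and
$$P_{i,l}(t,w)=4^{-l}\Big(\tfrac124^{-l}|t|-b_{i,l}\big(\sqrt k\,w_i-a_{i,l-1}t\big)\Big),$$
$$P=12\cdot16^S\max_{i,l}P_{i,l},\qquad h=\max\{P+|y|,\ |y-\theta|-2\}.$$
The oracle uses the first term of $h$ when it is active, with the lexicographically first active pair $(i,l)$. It uses the subgradient $0$ for an absolute value at its kink.

(a) The Lipschitz and gap bounds are immediate. Let $e=(1,k^{-1/2}a_{\cdot,S})$. Since $b_{i,l}(a_{i,S}-a_{i,l-1})\ge\frac234^{-l}$, we have $P_{i,l}(e)\le-16^{-l}/6$. Hence $P(e)\le-2$. The function $P$ is sublinear. So, if $y\ne\theta$, both terms of $h$ have derivative at most $-1$ along $(e,\operatorname{sign}(\theta-y))$. This vector has norm below $2$.

(b) We reveal the signs of each coordinate in order of increasing $l$. At a query, for each coordinate $i$ with a first unrevealed level $l$, put
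$$U_i=4^{-l}\Big(\tfrac124^{-l}|t|+\big|\sqrt k\,w_i-a_{i,l-1}t\big|\Big).$$
This number is known. Moreover, $P_{i,l'}\le U_i$ for all $l'\ge l$, because $|a_{i,l'-1}-a_{i,l-1}|\le\frac434^{-l}$.

Take the least $i$ maximizing $U_i$, and reveal $b_{i,l}$. With conditional probability at least $1/2$ we have $P_{i,l}=U_i$, and then we stop. Otherwise we update the numbers $U_i$ and repeat. When we stop, the revealed signs determine $P$ and its first active pair. Also $P\ge0$, so the second term of $h$ is inactive.

Thus all calls are answered without using $\theta$, unless all $kS$ signs are revealed. A call reveals at most two signs in expectation, so this exception has probability at most $1/10$. An output independent of $\theta$ satisfies $|y-\theta|\le1/10$ with probability at most $1/10$. □

### 4.3 The optimal complexity

For a class of problems, let $\mathcal N$ be the least number of oracle calls with which some randomized algorithm finds an $\epsilon$-solution with probability at least $1/2$ on every instance. Under A2 we count the calls for both $f$ and $h$. Under A3 a call returns the value and one subgradient of $F$.

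**THEOREM 4.1.** *For each $\nu\in(0,1]$ there is a constant $C_\nu$ with the following property. Suppose that*
$$T\ge C_\nu\qquad\text{and}\qquad\min\{d,G^2/\epsilon^2\}\ge C_\nu\log^3T .$$
*Then the class given by A1 and A2, with $n=1$, has*
$$\mathcal N=\Theta\Big(T\min\Big\{d,\frac{G^2}{\epsilon^2}\Big\}+d\log\Big(1+\frac{G^2}{d\epsilon^2}\Big)\Big),$$
*with constants depending only on $\nu$. The same holds, with $\nu=1$, for the weakly convex class given by A1 and A3.*

*Proof.* The upper bound is Theorem 3.1 with $\kappa=6$.

For the lower bound, replace each normalized function $g=f,h$ by $16\epsilon\lambda\,g(x/\lambda)$, where $\lambda=A(\epsilon/H)^{1/\nu}$. Add unused coordinates to reach dimension $d$. Take $A\ge\max\{10,4C_\Pi\}$ large enough, depending only on $\nu$, that the scaled gradient of $f$ has Hölder constant at most $H$. In normalized units, an $\epsilon$-solution lies within $1/A$ of a point with $\operatorname{dist}(0,\partial F)\le1/16$.

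Use the instance of Section 4.1 with
$$k=\lfloor c\min\{d,m^2\}\rfloor,\qquad J=\lfloor\log_2(c_\nu T)\rfloor .$$
By Lemma 4.1(a), small constants $c,c_\nu$ make the scaled $h$ and $F$ both $G$-Lipschitz, with initial gap at most $\Delta$. The hypotheses give $J\ge1$ and $k\ge CJ^3$. By Lemma 4.1(b), an $\epsilon$-solution has $z_o'\ge3/4-C_\Pi/A>1/4$. Since $2^Jk\le e^{p/2000}$, Lemma 4.2 and averaging over the keys give
$$\mathcal N\ge c_\nu T\min\{d,m^2\}.$$

If $m^2\le Cd$, this already has order $\mathcal U$. Otherwise use Lemma 4.3 with $f=0$, $k=d-2$ and $S=\lfloor\log_{16}(cm/\sqrt d)\rfloor\ge1$. The scaled instance is $G$-Lipschitz, and its gap is at most $\Delta$ because $T\ge C_\nu$. An $\epsilon$-solution has $|y-\theta|\le1/10$. Hence $\mathcal N\ge cd\log(1+m^2/d)$, and the two lower bounds together give $\mathcal N\ge c_\nu\mathcal U$.

For $\nu=1$, both scaled objectives are $G$-Lipschitz and $H$-weakly convex. A call for $F$ can be answered by one call for $f$ and one for $h$. This proves the lower bound under A3. □

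**Remark 4.1.** Under A2, the same proof bounds the number of subgradient calls alone, for every algorithm that makes at most $\exp(c_\nu\min\{d,m^2\}/\log T)$ calls for $f$. Under A3, the function $f$ is a known quadratic, so no such restriction is needed.

## 5 Summary

We have shown that the subproblems of an inexact proximal method can share their cuts, so that the logarithmic cost of accuracy is paid once for the whole run. This remains true with variance reduction, weakly smooth components and uniformly well-conditioned variable metrics. When $T$ is large and $\min\{d,G^2/\epsilon^2\}$ is at least a constant multiple of $\log^3T$, no algorithm can save more than a constant factor in oracle calls. This determines the complexity of nonconvex composite and of Lipschitz weakly convex optimization in that range.

Three matters are left open. We have no matching lower bound in smaller dimensions, and none under the PPL inequality. Also, Algorithm 2.1 uses exact centroids, and we have not analyzed the arithmetic cost of approximating them.
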